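\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[small]{caption}
\usepackage[square,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\alloc}{\mathcal{A}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\SP}{\mathsf{SP}}

\title{A Simple Proof for the Price of EF1\\ with Two Agents and Scaled Additive Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{price of envy-freeness up to one good (EF1)} is the worst-case ratio between the optimal social welfare and the best welfare of an EF1 allocation of indivisible goods.
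Li, Liu, Lu, Tao and Tao proved that it equals $8/7$ for two agents with scaled additive utilities.
Their proof combines a case analysis of maximin partitions with a procedure that repairs unfair allocations.
We give a short, self-contained proof that needs neither.
One pass of bag filling over the envied bundle produces several EF1 allocations, and adding two inequalities shows that there are enough of them for one to lose little welfare.
In the same setting, the argument also gives the exact worst-case loss for each value of the optimal welfare, and it finds the allocation with a linear number of arithmetic operations.
\end{abstract}

\section{Introduction}

When indivisible goods are shared among agents, some envy may be unavoidable.
The standard remedy is to ask for \emph{envy-freeness up to one good (EF1)}, under which an agent may prefer another bundle as long as deleting a single good from it ends that preference~\citep{Lipton04,Budish11}.
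Even this requirement can force a good away from the agent who values it most.
The resulting loss of \emph{social welfare} is measured by the \emph{price of fairness} of \citet{Bertsimas11} and \citet{Caragiannis12}.

Suppose that utilities are additive and \emph{scaled}, so that each agent values the set of all goods at~$1$.
With $n$ agents, the price of EF1 grows as $\Theta(\sqrt n)$~\citep{Bei21,Barman20}.
With two agents, \citet{Bei21} placed it in the interval $[8/7,2/\sqrt3]$, and \citet[Theorem~3.1]{Li24} showed that $8/7$ is the answer.
Their proof is the only one of which we are aware.
Writing the optimal welfare as $1+y$, it treats three ranges of~$y$ separately.
One range uses a maximin partition of the envied bundle into two parts.
Another uses a maximin partition into three parts and splits into three subcases.
The allocations so obtained are only known to be fair to one agent, so they are then repaired by repeatedly moving goods and swapping bundles.
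\citet{Celine26} recently remarked on how much more involved this result is than its two-agent counterpart in cake cutting.

In this paper, we prove the same theorem with a single construction.
Starting from an optimal allocation that is not EF1, we put the goods of the envied agent into bags, in any order, and close a bag as soon as handing it over would satisfy the envious agent.
Handing over any one closed bag gives an EF1 allocation.
If $k$ bags are closed, then the cheapest of them costs at most $y/k$ in welfare, and the sum of two envy inequalities gives $(2k-1)y<k-1$.
The bound $8/7$ follows in one line.
The argument has the following features, all for two agents with scaled additive utilities.
\begin{itemize}
\item It uses no case distinction on~$y$, no maximin partition, no repair step and no outside result (Theorem~\ref{thm:main}).
\item It is tight for every value of~$y$ (Theorem~\ref{thm:exact} and Table~\ref{tab:loss}).
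\item For $m$ goods, it can be carried out with $O(m)$ arithmetic operations and comparisons (Remark~\ref{rem:time}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-Case Welfare Loss of the Best EF1 Allocation when $\OPT=1+y$ (Two Agents, Scaled Additive Utilities)}
\label{tab:loss}
\begin{tabular}{@{}lcccc@{}}
\toprule
Range of $y$ & $[0,\frac13)$ & $[\frac13,\frac25)$ & $[\frac{k-2}{2k-3},\frac{k-1}{2k-1})$, $k=4,5,\dots$ & $[\frac12,1]$ \\
\midrule
Upper bound in \citet{Li24} & $y/2$ & $y/3$ & $y/3$ & $0$ \\
Exact value (Thm.~\ref{thm:exact}) & $y/2$ & $y/3$ & $y/k$ & $0$ \\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional Related Work}

Our proof draws on three earlier ideas.
From \citet{Li24} we take the accounting of welfare by \emph{surplus}, together with its notation, and the idea of choosing the cheapest among disjoint candidate transfers, of which they use two or three.
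From \citet[Theorem~3.3]{Bei21} we take the idea of stopping a transfer at the first moment the envious agent is satisfied, which keeps the other agent satisfied as well.
They make one transfer, ordering the goods by utility ratio as in the adjusted winner procedure of \citet{Brams96}.
The three-good instance giving the lower bound is also theirs.
Finally, bag filling is a standard tool for approximating maximin shares~\citep[see, e.g.,][]{Ghodsi18,Garg21}.
Our contribution is to apply the stopping rule repeatedly, in an arbitrary order, and to count the bags by comparing one of them with the leftover goods.

On the computational side, \citet{Bu22} gave an FPTAS for maximizing the welfare of an EF1 allocation between two agents.
It contains a local search similar to the repair step of \citet{Li24}.
For scaled ternary utilities, \citet{Kyropoulou25} showed that the two-agent price of EF1 drops to $12/11$.
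\citet{Li24} also determined the prices of other relaxations of envy-freeness, including those for mixed divisible and indivisible goods.
These results have separate proofs, which we do not revisit.

\section{Preliminaries}

An \emph{instance}~$I$ has two agents, $1$ and~$2$, a set~$M$ of $m$ indivisible goods, and a utility function~$u_i$ for each agent~$i$.

\paragraph{Utilities}
Utilities are non-negative and \emph{additive}: $u_i(S)=\sum_{g\in S}u_i(g)$ for every $S\subseteq M$.
They are \emph{scaled} when $u_1(M)=u_2(M)=1$.

\paragraph{Allocations and Social Welfare}
An \emph{allocation} is a pair $\alloc=(M_1,M_2)$ of disjoint subsets of~$M$, where agent~$i$ holds~$M_i$.
Its \emph{social welfare} is $\SW(\alloc)=u_1(M_1)+u_2(M_2)$, and $\OPT(I)$ denotes the largest social welfare of any allocation.
The allocations we construct assign every good, and our lower bounds also cover allocations that do not.
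The results therefore hold whether or not partial allocations are permitted.

\paragraph{Fairness Notion}
Agent~$i$ \emph{strongly envies} the other agent~$j$ if $M_j\neq\emptyset$ and $u_i(M_i)<u_i(M_j\setminus\{g\})$ for every $g\in M_j$.

\begin{definition}[EF1~\citep{Lipton04,Budish11}]
An allocation is \emph{EF1} if neither agent strongly envies the other.
\end{definition}

\subsection{Price of Fairness}

\begin{definition}[Price of EF1]
The \emph{price of EF1 for an instance}~$I$ is
\[
\frac{\OPT(I)}{\max\{\SW(\alloc) : \alloc \text{ is EF1}\}}.
\]
The \emph{price of EF1} for a class of instances is the supremum of this ratio over the class.
\end{definition}

\section{Two Agents}

We first prove the $8/7$ theorem.
We then record two by-products of the proof.

\subsection{Price of EF1}

\begin{theorem}[\citealp{Li24}]
\label{thm:main}
With two agents whose utilities over indivisible goods are additive and scaled, the price of EF1 equals~$\frac87$.
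\end{theorem}

Let $(T_1,T_2)$ assign each good to an agent who values it most, with ties broken arbitrarily.
This allocation maximizes social welfare, so if it is EF1, the instance has price~$1$.
We may thus assume, after renaming the agents, that agent~$2$ strongly envies agent~$1$ in $(T_1,T_2)$.

The \emph{surplus} of a set~$S$ is $\SP(S)=u_1(S)-u_2(S)$, which is non-negative when $S\subseteq T_1$.
Put $y=\SP(T_1)$.
Since $u_2(M)=1$ and $u_1(T_1)\le1$, we have
\begin{equation}
\label{eq:y}
\OPT(I)=1+y,\qquad u_2(T_1)\le 1-y,\qquad u_2(T_2)\ge y.
\end{equation}
Handing a set $S\subseteq T_1$ to agent~$2$ gives the allocation $\alloc_S=(T_1\setminus S,\;T_2\cup S)$, whose social welfare is $\OPT(I)-\SP(S)$.
Call~$S$ \emph{sufficient} if agent~$2$ does not strongly envy agent~$1$ in~$\alloc_S$.
Thus $T_1$ is sufficient and $\emptyset$ is not.

\paragraph{Bag Filling}
Put the goods of~$T_1$ into a bag one at a time, in any order.
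Whenever the current bag is sufficient, close it and start a new, empty bag.
(Each bag is tested on its own, and $(T_1,T_2)$ stays fixed throughout.)
This splits $T_1$ into $k\ge1$ closed bags and a last bag~$R$, possibly empty, which is not sufficient.

\begin{proposition}
\label{prop:bags}
\textup{(a)} For every closed bag~$S$, the allocation $\alloc_S$ is EF1.
\textup{(b)} The number~$k$ of closed bags satisfies $(2k-1)y<k-1$.
\end{proposition}

\begin{proof}
Let $S$ be a closed bag, let $g$ be the last good put into it, and write $S'=S\setminus\{g\}$.
Let $B$ be the union of the other $k-1$ closed bags, so that $T_1$ is the disjoint union of $S'$, $\{g\}$, $B$ and~$R$.
Neither $S'$ nor $R$ is sufficient.
Deleting~$g$ from agent~$1$'s bundle in $\alloc_{S'}$ and in $\alloc_R$ therefore gives
\begin{align}
u_2(T_2\cup S') &< u_2(B\cup R), \label{eq:bag}\\
u_2(T_2\cup R) &< u_2(B\cup S'). \label{eq:rest}
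\end{align}

(a) As $S$ is sufficient, we only need to check agent~$1$, who holds $B\cup R$ in~$\alloc_S$.
The complement of $T_2\cup S'$ lies in~$T_1$ and $\SP(M)=0$, so $\SP(T_2\cup S')\le0$.
Using \eqref{eq:bag} and $B\cup R\subseteq T_1$, we get
\[
u_1(T_2\cup S')\le u_2(T_2\cup S')<u_2(B\cup R)\le u_1(B\cup R).
\]
Hence agent~$1$ has no envy once $g$ is deleted from agent~$2$'s bundle.

(b) Adding \eqref{eq:bag} and \eqref{eq:rest} gives $u_2(T_2)<u_2(B)$.
Take $S$ to be a closed bag that agent~$2$ values most.
Then, by~\eqref{eq:y},
\[
y\le u_2(T_2)<u_2(B)\le\frac{k-1}{k}\,u_2(T_1)\le\frac{k-1}{k}\,(1-y),
\]
which rearranges to $(2k-1)y<k-1$.
\end{proof}

It remains to hand over the cheapest bag.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound:}
The closed bags are disjoint subsets of~$T_1$, so one of them, say~$S$, has $\SP(S)\le y/k$.
By Proposition~\ref{prop:bags}(a), $\alloc_S$ is EF1.
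Part~(b) forces $k\ge2$, and adding $(k-1)y$ to both of its sides gives $(3k-2)y<(k-1)(1+y)$.
The fraction of the optimal welfare that is lost in $\alloc_S$ is therefore
\[
\frac{\SP(S)}{\OPT(I)}\le\frac{y}{k(1+y)}<\frac{k-1}{k(3k-2)}\le\frac18,
\]
where the last step holds because $k(3k-2)-8(k-1)=(k-2)(3k-4)\ge0$.
Thus $\SW(\alloc_S)>\frac78\OPT(I)$.

\medskip
\noindent\emph{Lower bound:}
For $0<\varepsilon<1/6$, take the instance of \citet[Theorem~3.2]{Bei21}:
\begin{center}
\begin{tabular}{@{}l|ccc@{}}
\toprule
& $g_1$ & $g_2$ & $g_3$ \\
\midrule
$u_1$ & $1/2$ & $1/2$ & $0$ \\
$u_2$ & $1/3+\varepsilon$ & $1/3+\varepsilon$ & $1/3-2\varepsilon$ \\
\bottomrule
\end{tabular}
\end{center}
Here $\OPT(I)=4/3-2\varepsilon$.
If agent~$1$ holds both $g_1$ and~$g_2$, then agent~$2$ strongly envies her.
Every EF1 allocation thus has welfare at most $1/2+(1/3+\varepsilon)+(1/3-2\varepsilon)=7/6-\varepsilon$.
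The ratio of these two quantities tends to $8/7$ as $\varepsilon\to0$.
\end{proof}

\subsection{Exact Welfare Loss and Running Time}

For $0\le y<1/2$, let
\[
\kappa(y)=\left\lfloor\frac{1-y}{1-2y}\right\rfloor+1,
\]
which is the least integer~$k$ with $(2k-1)y<k-1$.
The next result shows that the count in Proposition~\ref{prop:bags} cannot be improved for any~$y$.

\begin{theorem}
\label{thm:exact}
Fix $y\in[0,1]$, and consider the two-agent instances with scaled additive utilities and optimal social welfare $1+y$.
If $y\ge1/2$, each of them has an optimal allocation that is EF1.
If $y<1/2$, each of them has an EF1 allocation of welfare at least $1+y-y/\kappa(y)$, and one of them has no EF1 allocation of larger welfare.
\end{theorem}

\begin{proof}
If $(T_1,T_2)$ is EF1, no welfare is lost.
Otherwise, Proposition~\ref{prop:bags}(b) gives $y<1/2$ and $k\ge\kappa(y)$, so handing over a closed bag of least surplus yields an EF1 allocation that loses at most $y/\kappa(y)$.

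For tightness, let $y<1/2$ and $k=\kappa(y)$.
Take $k$ goods that are each worth $1/k$ to agent~$1$ and $(1-y)/k$ to agent~$2$, and one more good worth $0$ to agent~$1$ and $y$ to agent~$2$.
The optimal welfare is $1+y$.
Since $y<(k-1)(1-y)/k$, no EF1 allocation gives agent~$1$ all of the first $k$ goods.
Withholding one of them from her loses at least $1/k-(1-y)/k=y/k$.
\end{proof}

\begin{remark}[Running time]
\label{rem:time}
A set $S\subseteq T_1$ is sufficient exactly when
\[
u_2(T_2)+2u_2(S)+\max_{g\in T_1\setminus S}u_2(g)\ \ge\ u_2(T_1),
\]
where an empty maximum is~$0$.
The current bag is always an interval in the order in which $T_1$ is scanned.
If we precompute the prefix and suffix maxima of~$u_2$ along this order and keep running sums, each test takes $O(1)$ operations.
The allocation in Theorems~\ref{thm:main} and~\ref{thm:exact} is therefore found with $O(m)$ arithmetic operations and comparisons.
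\end{remark}

\section{Conclusion and Future Work}

For two agents with scaled additive utilities, one pass of bag filling shows that the price of EF1 is~$8/7$.
The thresholds $1/3$ and $1/2$ that separate the cases of \citet{Li24} turn out to be the first term and the limit of the sequence $\frac{k-1}{2k-1}$, $k\ge2$, which comes from a single inequality.
We close with one question.

\paragraph{More Than Two Agents}
Our proof uses the fact that the two bundles are complements of each other.
With three agents, handing over a bag can also make the third agent envious.
\citet{Kyropoulou25} placed the three-agent price of EF1 between $1.2$ and $1.256$ for scaled ternary utilities.
Can averaging over disjoint transfers give the exact price for three agents, either for ternary or for general scaled additive utilities?

\end{document}
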